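\documentclass[fleqn,10pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{The Memory Cost of Estimating Formation Mechanisms in Mixed Attachment Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a mixed attachment network, each new node creates $m$ edges, preferentially with probability $\alpha\in(0,1)$ and uniformly otherwise, and receives $\hat m$ response edges. Likelihood methods estimate $\alpha$ from $n$ nodes with error of order $n^{-1/2}$, but they use the in-degree of every node. We determine how much of this memory a one-pass estimator can save, for fixed $m$ and $\hat m$ and with in-degrees updated after each edge. Let $\gamma=m\alpha/(m+\hat m)$. If the node labels are a random permutation, the best error attainable with $S$ bits, $\log^2n\le S\le n$, is $(S^{1-\gamma}n^\gamma)^{-1/2}$ up to logarithmic factors. If the labels give the order of arrival, then $O(\log n)$ bits estimate $\gamma$ with asymptotic variance $(1-\gamma^2)/(mn)$, and $n/\log^6n$ bits do no better in the local minimax sense. This variance strictly exceeds the known variance of maximum likelihood. In both settings, matching maximum likelihood takes nearly linear memory.
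\end{abstract}

\noindent{\it Keywords\/}: Complex networks, Statistical inference, Streaming lower bounds.

\section{Introduction}

Growth models explain the structure of a network through the rules by which new nodes choose their neighbors. Preferential attachment produces power-law degrees~\cite{BA}, and mixing it with uniform attachment makes the exponent adjustable. The weight $\alpha$ of the preferential mechanism must then be inferred from data.

The work in~\cite{MFR} studies this problem for a directed model with a response mechanism. It observes that the likelihood of a single step gives no consistent estimate, and instead maximizes the likelihood of the whole history, directly or by expectation maximization. For affine preferential attachment, maximum likelihood is asymptotically normal at rate $n^{-1/2}$~\cite{GV,WWDR}, and it has also been applied to other mixed models~\cite{WZ}. The likelihood depends on the current in-degree of each target, so evaluating it from a stream of edges calls for a table with an entry per node.

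Small-space algorithms can approximate the degree distribution of a graph stream~\cite{SSM}. For independent samples, memory lower bounds are known for testing uniformity~\cite{DGKR} and for estimating means~\cite{WWD} and entropy~\cite{Ent}. These do not apply directly to a growing network, where the edges are dependent and the set of possible targets changes at every step. We know of no earlier memory lower bound for an attachment parameter.

This paper asks how much of the history has to be remembered. We consider one pass over the edges, fixed $m$ and $\hat m$, and $0<\alpha<1$. Targets are drawn one at a time, which for $m=1$ is exactly the rule of~\cite{MFR}. With $\gamma=m\alpha/(m+\hat m)$, there are three contributions. First, when labels say nothing about age, the optimal error with $\log^2n\le S\le n$ bits is $(S^{1-\gamma}n^\gamma)^{-1/2}$ up to logarithmic factors (Theorem~\ref{thm:anon}). It is attained by counting the edges that reach the oldest nodes. Second, when labels give the arrival order, an explicit estimator of $\gamma$ with $O(\log n)$ bits has asymptotic variance $(1-\gamma^2)/(mn)$ (Theorem~\ref{thm:dated}(a)). Third, this constant is locally minimax among all estimators with at most $n/\log^6n$ bits (Theorem~\ref{thm:dated}(b)).

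Several tools are borrowed. The urn representation is from~\cite{BBCS}. Lemma~\ref{lem:bits} is a standard bound of the kind used in~\cite{BHO}. Hidden signs on pairs of symbols, with a chain rule along the stream, are used in~\cite{DGKR}. Revealing such signs after the pass and bounding Fisher information block by block appears in~\cite{Ent}. Removing a correlation by means of public randomness follows an idea in~\cite{HLPS}. The main new step is to decompose a change of $\alpha$ into transfers of probability between nodes of nearly equal weight, each of which a small memory can barely detect.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:like} develops likelihood bounds for limited memory. Sections~\ref{sec:anon} and~\ref{sec:dated} treat the two kinds of labels. Section~\ref{sec:res} compares the results with maximum likelihood, and Section~\ref{sec:concl} concludes.

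\section{The Network Model}\label{sec:model}

Fix integers $m\ge1$ and $\hat m\ge0$, and a seed network with $n_0\ge\hat m$ nodes and $e_0\ge1$ edges. Nodes are numbered in order of arrival, and $[t]=\{1,\dots,t\}$. Put
\[
r=m+\hat m,\qquad \gamma=m\alpha/r,\qquad \delta=m(1-\gamma)/\gamma,\qquad K=\lceil\log n\rceil .
\]
Constants $c,C$ may depend on $m$, $\hat m$, the seed, and a compact subinterval of $(0,1)$ containing $\alpha$. Throughout, $n$ is large.

\begin{definition}\label{def:model}
While $t<n$ nodes are present, the network evolves as follows.
\begin{enumerate}
\item Growth: node $t+1$ arrives.
\item Attachment: it creates $m$ edges, one after another. Each has target $i\in[t]$ with probability
\begin{equation}\label{eq:rule}
\alpha\,k_i/|E|+(1-\alpha)/t,
\end{equation}
where $k_i$ is the current in-degree of $i$ and $|E|$ the current number of edges.
\item Response: $\hat m$ distinct uniform nodes of $[t]$ link to $t+1$.
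\end{enumerate}
\end{definition}

The model in~\cite{MFR} asks for $m$ different targets and specifies only the probability of a single target. The sequential convention above, also used in~\cite{GV}, allows parallel edges. We do not treat other conventions for $m\ge2$.

\begin{definition}
Node $i$ carries a label $\sigma(i)$. Labels are \emph{anonymous} if $\sigma$ is an independent uniform permutation of $[n]$, and \emph{dated} if $\sigma(i)=i$. The symbols of the \emph{stream} are the labeled seed and then, for each new node, its label, the label of each target, and the list of labels of its responders. An \emph{$S$-bit algorithm} has at most $2^S$ states. After each symbol it updates its state by an arbitrary function of the state, the symbol, the position, and $n$. Its output is a function of its final state $M$.
\end{definition}

The bounds below are uniform over algorithms, so they extend to randomized ones by conditioning on the random bits. The position of a target in the stream is called a \emph{slot}. Slot $\tau$ chooses its target $i_\tau$ among $t(\tau)$ \emph{present} nodes.

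\begin{definition}\label{def:weights}
Let $s\le n$. The \emph{weighted model} starts from a history of the first $s$ nodes and positive weights $\varphi_1,\dots,\varphi_s$ with sum $1$. For $j>s$, let $d_j=(m+\delta)j-\delta+e_0-rn_0$, take independent $\xi_j\sim\mathrm{Gamma}(\delta)$ and $\zeta_j\sim\mathrm{Gamma}(d_j)$, and set
\[
\Phi_t=\sum_{i\le t}\varphi_i,\qquad \varphi_j=\Phi_{j-1}\frac{\xi_j}{\zeta_j},\qquad \psi_j=\frac{\varphi_j}{\Phi_j}\sim\mathrm{Beta}(\delta,d_j).
\]
Given the weights, the slots with $t(\tau)\ge s$ are independent, with laws $p_\tau(i)=\varphi_i/\Phi_{t(\tau)}$ on $[t(\tau)]$. Responses and labels are as before.
\end{definition}

\begin{lemma}\label{lem:urn}
Let $s\to\infty$. Given $\alpha_0$, the law of the initial history and of $\varphi_1,\dots,\varphi_s$ can be chosen independently of $\alpha$ so that the networks of Definitions~\ref{def:model} and~\ref{def:weights} are within $C(s^{-1/2}+|\alpha-\alpha_0|\sqrt s)$ in total variation.
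\end{lemma}

\begin{proof}
Let $\kappa=r(1-\alpha)/\alpha$. In~\eqref{eq:rule}, replace $\alpha$ by $\alpha_0$ for $t<s$, and by $|E|/(|E|+\kappa t)=\alpha+O(1/t)$ for $t\ge s$. Changing a mixture weight by $\varepsilon$ costs $O(\varepsilon^2)$ in relative entropy, so the total cost is $O(s(\alpha-\alpha_0)^2+1/s)$.

For $t\ge s$, targets are now chosen in proportion to the masses $k_i+\kappa$. Node $j$ starts with mass $\hat m+\kappa=\delta$, at which time $[j-1]$ has mass $d_j$. Later edges into $[j]$ split between $j$ and $[j-1]$ as in a P\'olya urn. Edges into $[s]$ follow an urn with $s$ colors. These urns are independent, and de Finetti's theorem gives Definition~\ref{def:weights} with $(\varphi_i)_{i\le s}\sim\mathrm{Dirichlet}(k_i+\kappa)$.

Finally, replace $\alpha$ by $\alpha_0$ in this Dirichlet law. It is a function of $s$ independent Gamma variables with shapes bounded below, so this costs $O(s(\alpha-\alpha_0)^2)$. Apply Pinsker's inequality to both replacements. \qed
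\end{proof}

\begin{lemma}\label{lem:Phi}
For $s\le u\le n$ and $0<z\le1$,
\[
\mathbb P\Big(\max_{t\ge u}\Big|\log\frac{\Phi_t}{\Phi_u}-(1-\gamma)\log\frac tu\Big|>z+\frac Cu\Big)\le2\exp(-cuz^2).
\]
\end{lemma}

\begin{proof}
The increments $-\log(1-\psi_j)$ are independent. Their cumulant generating function at $v$ is $\log\Gamma(d_j-v)-\log\Gamma(d_j+\delta-v)$ plus a constant. Its derivative at $0$ is $(1-\gamma)/j+O(j^{-2})$, and its second derivative is $O(j^{-2})$ for $|v|\le d_j/2$. Apply Doob's inequality to the exponential martingales with $v=\pm cuz$. \qed
\end{proof}

\section{Likelihood Analysis with Bounded Memory}\label{sec:like}

In this section, the weights, the initial history, and an $S$-bit algorithm with $S\ge1$ are fixed.

\begin{definition}
A \emph{direction} $a$ assigns to each slot with $t(\tau)\ge s$ a vector $a_\tau$ on $[t(\tau)]$ with sum zero. Its \emph{score} and its \emph{visibility} are
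\[
\Lambda(a)=\sum_\tau\frac{a_\tau(i_\tau)}{p_\tau(i_\tau)},\qquad N(a)=\sup_{|g|\le1}\E[g(M)\Lambda(a)].
\]
It is \emph{carried by a matching} of nodes if each $a_\tau$ vanishes on unmatched nodes and takes opposite values on each pair.
\end{definition}

The visibility is a seminorm, and
\begin{equation}\label{eq:triv}
N(a)^2\le\E\Lambda(a)^2=\sum_{\tau,i}a_\tau(i)^2/p_\tau(i).
\end{equation}
If each $\log\varphi_i$ moves with velocity $x_i$, then $\E g(M)$ moves with velocity $\E[g(M)\Lambda(a^x)]$, where $a^x_\tau(i)=p_\tau(i)\big(x_i-\sum_jp_\tau(j)x_j\big)$.

\begin{lemma}\label{lem:bits}
Suppose that a random vector $h$ satisfies $\E\exp\langle u,h\rangle\le\exp(v|u|^2/2)$ for all $u$, and that $Z$ takes at most $2^S$ values. Then $\E|\E[h\mid Z]|^2\le2vS$.
\end{lemma}

\begin{proof}
Let a value of $Z$ have probability $\rho$ and give $h$ conditional mean $\mu$. By Jensen's inequality, $\rho\exp\langle u,\mu\rangle\le\exp(v|u|^2/2)$. Taking $u=\mu/v$ gives $|\mu|^2\le2v\log(1/\rho)$. Now average. \qed
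\end{proof}

\begin{lemma}\label{lem:chain}
Let $Z_k$ be a function of $(Z_{k-1},R_k)$, where $R_k$ is independent of the past. Let the vector $h_k$ be determined by the past. Let $\chi_k$ be a function of $R_k$ whose coordinates are centered, orthogonal, and of variance at most $q_k$. Then
\[
\Big\|\E\Big[\sum_{k\le l}\langle\chi_k,h_k\rangle\Bigm|Z_l\Big]\Big\|_2^2\le\sum_{k\le l}q_k\,\E\big|\E[h_k\mid Z_{k-1}]\big|^2 .
\]
\end{lemma}

\begin{proof}
Conditioning on $(Z_{l-1},R_l)$ instead of $Z_l$ can only increase the norm. The result is the same expression for $l-1$, plus the orthogonal term $\langle\chi_l,\E[h_l\mid Z_{l-1}]\rangle$. Use induction. \qed
\end{proof}

The next lemma is the main estimate. Its difficulty is that the stream itself carries information about the hidden signs.

\begin{lemma}\label{lem:old}
Consider disjoint pairs $e$ of labels, and random signs $b=(b_e)$ whose law has density at most $\exp(S)$ with respect to the uniform law. Suppose that the symbols of the stream are independent given $b$, and that the following hold in a segment containing $L$ slots.
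\begin{itemize}
\item Slot $\tau$ shows a label of $e$ with probability $\rho_{\tau e}\le q\le1$. It is then said to \emph{hit} $e$, and $y_\tau$ is $1$ for the smaller label and $-1$ for the larger.
\item Given a hit on $e$, the mean of $y_\tau$ is $\beta_eb_e$, where $|\beta_e|\le1/K$.
\item The numbers $\rho_{\tau e}$, $\beta_e$ and the probabilities of all other outcomes do not depend on $b$.
\end{itemize}
Then, for constants $|\theta_{\tau e}|\le1$ and $|g|\le1$,
\begin{equation}\label{eq:pair}
\E\Big[g(M)\sum_e\sum_{\tau\text{ hits }e}\frac{\theta_{\tau e}b_ey_\tau}{1+\beta_eb_ey_\tau}\Big]\le C\sqrt{KS(1+qL)},
\end{equation}
where $\tau$ ranges over the segment.
\end{lemma}

\begin{proof}
Cut the segment into at most $1+qL$ blocks of at most $\lceil1/q\rceil$ slots. A given pair is hit more than $K$ times in a given block with probability at most $2^K/K!$, which is smaller than any power of $1/n$. Give all hits after the $K$-th fair signs, and omit them from the sum. The sum is $O(n)$, so this changes~\eqref{eq:pair} by $o(1)$. Below, sums and products over hits use only the first $K$ hits on each pair in a block.

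Let $\Lambda_j$ be the contribution of block $j$, and let $M_{j-1},M_j$ be the states before and after it. Given $b$, the blocks are independent and $\Lambda_j$ is centered. So the conditional expectation of $\sum_j\Lambda_j$, given $b$, $M$ and all the $M_j$, is the sum of the martingale differences $D_j=\E[\Lambda_j\mid b,M_{j-1},M_j]$. It suffices to prove $\E D_j^2\le CKS$.

\emph{Removing the correlation.} In block $j$, put
\[
W_e(\varepsilon)=\prod_{\tau\text{ hits }e}\big(1+(\beta_e+\varepsilon\theta_{\tau e})b_ey_\tau\big).
\]
Write $W_e$ and $\dot W_e$ for its value and derivative at $0$. Then $\Lambda_j=\sum_e\dot W_e/W_e$ and $1/4\le W_e\le3$. Given $b$ and the pattern of hits, $W_e$ is the density of the signs on $e$ with respect to fair signs.

Put each pair $e$ in a set $H$ independently with probability $1/(4W_e)$. Given $b$ and the pattern of hits, pairs then belong to $H$ independently with probability $1/4$, and the signs on $H$ are fair. Moreover, $4\sum_{e\in H}\dot W_e$ has conditional mean $\Lambda_j$ given $b$ and the stream.

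Let $\mathcal P$ consist of $H$, the $b_e$ with $e\notin H$, the set of slots that hit $H$, and all other symbols of the block. Given $(\mathcal P,b,M_{j-1})$, the slots that hit $H$ are independent. Each picks $e$ with probability $\rho_{\tau e}/\rho_\tau(H)$, where $\rho_\tau(H)=\sum_{e\in H}\rho_{\tau e}$, and has a fair sign. By Jensen's inequality, it is enough to bound the second moment of the projection of $\sum_{e\in H}\dot W_e$ on $(\mathcal P,b,M_{j-1},M_j)$.

Let $W_{\tau e}$ be the product over the hits before $\tau$. Telescoping and differentiating gives
\[
\dot W_e=b_eY_e+\sum_{\tau\text{ hits }e}y_\tau h_{\tau e},
\]
where
\[
Y_e=\sum_{\tau\text{ hits }e}\theta_{\tau e}y_\tau,\qquad h_{\tau e}=b_e\big(\theta_{\tau e}(W_{\tau e}-1)+\beta_e\dot W_{\tau e}\big).
\]
Set $h_{\tau e}=0$ once $e$ has been hit $K$ times.

\emph{The terms $y_\tau h_{\tau e}$.} Condition on $(\mathcal P,b,M_{j-1})$. Given also the pattern of hits, the $h_{\tau e}$, $e\in H$, are independent, centered, and bounded by $5$. Hence Lemma~\ref{lem:bits} applies with $v=25$. Lemma~\ref{lem:chain}, with $\chi_{\tau e}=y_\tau\one\{\tau\text{ hits }e\}$, gives the bound $50S\sum_{\tau\text{ hits }H}q/\rho_\tau(H)$. Its expectation is at most $50Sq\lceil1/q\rceil\le100S$.

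\emph{The terms $b_eY_e$.} Condition on $\mathcal P$, and index vectors by $H$. Let $f_z$ be the state reached when the block is read from state $z$. Let $A_z$ be the second moment matrix of $\E[Y\mid f_z]$. Lemma~\ref{lem:bits} gives $\mathrm{tr}\,A_z\le2KS$, and $A_z\preceq\mathrm{Cov}(Y)\preceq KI$. The second moment to be bounded is
\[
\E\,b^{\top}A_{M_{j-1}}b\le\E\max_zb^\top A_zb .
\]
If $b$ is uniform, its restriction to $H$ is uniform given $\mathcal P$. With a standard Gaussian vector $G$, we then have
\[
\E\exp\frac{b^\top A_zb}{4K}=\E\exp\frac{\langle A_z^{1/2}G,b\rangle}{\sqrt{2K}}\le\E\exp\frac{G^\top A_zG}{4K}\le\exp\frac{\mathrm{tr}\,A_z}{2K}\le\exp(S).
\]
Summing over $z$ costs a factor $2^S$, and returning to the actual law of $(b,\mathcal P)$ costs a factor $\exp(S)$. Jensen's inequality gives $\E\max_zb^\top A_zb\le12KS$. \qed
\end{proof}

Lemma~\ref{lem:old} is applied as follows. Let $a$ be carried by a matching whose nodes are all present when the segment begins. Condition on the labels of unmatched nodes and on the unordered labels of each pair $e=(i,j)$. Let $b_e=1$ if $i$ has the smaller label, and $b_e=-1$ otherwise. Then $\Lambda(a)$ is the sum in~\eqref{eq:pair}, with
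\[
\rho_{\tau e}=p_\tau(i)+p_\tau(j),\qquad\beta_e=\frac{\varphi_i-\varphi_j}{\varphi_i+\varphi_j},\qquad\theta_{\tau e}=\frac{2a_\tau(i)}{\rho_{\tau e}} .
\]
If the two weights agree within a factor $\exp(2/K)$, then $|\beta_e|\le1/K$. Nodes that arrive during the segment need a different bound.

\begin{lemma}\label{lem:young}
Let the labels be anonymous, and let $a$ be carried by a matching of nodes outside $[s]$. Suppose that $a$ is supported on $L$ slots, in which $p_\tau\le q$ on matched nodes and $|a_\tau(i)|\le\min\{p_\tau(i),p_\tau(j)\}$ for each pair $(i,j)$. Let $D$ be the sum of $|p_\tau(i)-p_\tau(j)|$ over all slots of the stream and all pairs with both nodes present. Then $N(a)^2\le CqL(S+D)$.
\end{lemma}

\begin{proof}
Condition as above, so that $b$ is uniform. Once both nodes of a pair are present, split its hits into two types. A \emph{biased} hit has probability $|p_\tau(i)-p_\tau(j)|$ and goes to the heavier node. A \emph{balanced} hit has probability $2\min\{p_\tau(i),p_\tau(j)\}$ and a fair sign $y_\tau$. Given the stream and the labels, $\Lambda(a)$ is the conditional mean of
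\[
\sum_e\sum_{\tau\text{ balanced on }e}\theta_{\tau e}b_ey_\tau,\qquad\theta_{\tau e}=\frac{a_\tau(i)}{\min\{p_\tau(i),p_\tau(j)\}}\in[-1,1].
\]
Call a pair \emph{exposed} if it ever receives a biased hit. The part of the sum on exposed pairs has second moment at most its expected number of nonzero terms. By independence of the slots, this is at most $2qLD$.

For the other part, condition on the biased slots, their pairs, and the signs $b_e$ of these pairs. The remaining signs stay uniform. Let $Z$ be the current state together with the signs of the pairs whose nodes are not yet both present. Each symbol is a function of $Z$ and fresh randomness. This includes the responders, since $Z$ determines the set of present labels.

Apply Lemma~\ref{lem:chain}, with $h_\tau$ the vector of signs of the present unexposed pairs. Lemma~\ref{lem:bits}, conditionally on the signs in $Z$, gives $\E|\E[h_\tau\mid Z]|^2\le2S$. A slot that is not biased has variance bound $2q/\mathbb P(\tau\text{ is not biased})$. Averaging over the conditioning gives a total of at most $4qLS$. \qed
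\end{proof}

The last lemma reduces general directions to matchings.

\begin{lemma}\label{lem:split}
(a) Let $a$ be a direction with $|a|\le p$, supported on disjoint classes of nodes $C_0,\dots,C_R$. Suppose that, for $l\ge1$ and each slot in its support, $p_\tau(C_l)>0$ and
\[
\min\{p_\tau(C_0\cup\dots\cup C_{l-1}),\,p_\tau(C_l\cup\dots\cup C_R)\}\le B\,p_\tau(C_l).
\]
Then $a=\sum_{l=0}^Ra^l$, where $a^l$ is a direction supported on $C_l\cup C_{l+1}$, with $C_{R+1}=\emptyset$, and $|a^l|\le(1+B)p$.

(b) A direction $a$ supported on a set $A$ of present nodes is an average of directions carried by matchings of $A$, whose values on a pair $(i,j)$ are at most $|a_\tau(i)|+|a_\tau(j)|$ in absolute value.
\end{lemma}

\begin{proof}
(a) Fix a slot. Let $F_l$ be the sum of $a$ over $C_0\cup\dots\cup C_l$, so that $F_{-1}=F_R=0$. Let $u_l$ be $p$ conditioned on $C_l$. Take $a^l=a\one_{C_l}+F_{l-1}u_l-F_lu_{l+1}$, and note that $|F_{l-1}|\le Bp(C_l)$.

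(b) We may assume $|A|\ge2$. Since $a_\tau$ has sum zero,
\[
\sum_{\{i,j\}\subset A}(a_\tau(i)-a_\tau(j))(\one_i-\one_j)=|A|\,a_\tau .
\]
A uniform maximal matching of $A$ contains each pair with the same probability, which is at least $1/|A|$. \qed
\end{proof}

\section{Using Anonymous Labels}\label{sec:anon}

This section determines the optimal error when labels reveal nothing about age.

\begin{theorem}\label{thm:anon}
Consider the model of Definition~\ref{def:model} with anonymous labels and fixed $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] For $\log^2n\le S\le n$, there is an $S$-bit estimator, not depending on $\alpha$, with
\[
\hat\alpha-\alpha=O_P\Big((S^{1-\gamma}n^\gamma)^{-1/2}\,(\log(2n/S))^{(1-\gamma)/2}\Big).
\]
\item[(b)] There is a constant $C$ such that, if $1\le S\le n$ and
\[
|\alpha'-\alpha|\le(S^{1-\gamma}n^\gamma)^{-1/2}(\log n)^{-C},
\]
then the laws of $M$ under $\alpha$ and $\alpha'$ are at total variation distance $o(1)$, uniformly over $S$-bit algorithms.
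\end{enumerate}
\end{theorem}

By (b), every $S$-bit estimator errs by at least $|\alpha'-\alpha|/2$ with probability at least $1/2-o(1)$ under one of the two parameters.

\begin{proof}
(a) Let $s=\lfloor cS/\log(2n/S)\rfloor$ with $c$ small. Then $s\to\infty$, $s\le n/4$, and a set of at most $s$ labels fits in $S/2$ bits. Store the labels of $[s]$. Let $H_1$ and $H_2$ count the slots with target in $[s]$ for which $n/4\le t(\tau)<n/2$ and $n/2\le t(\tau)<n$, respectively.

By Lemma~\ref{lem:urn}, we may use the weighted model. Given the weights, each count is a sum of independent indicators with means $1/\Phi_{t(\tau)}$. By Lemma~\ref{lem:Phi}, both conditional means are of order $s^{1-\gamma}n^\gamma$ with high probability, and their ratio is $2^\gamma+O_P(n^{-1/2})$. So $\hat\alpha=(r/m)\log_2(H_2/H_1)$ has error $O_P((s^{1-\gamma}n^\gamma)^{-1/2})$.

(b) After enlarging $C$, we may assume $S\ge\log^3n$. Take $s=S$ and $V=s^{1-\gamma}n^\gamma\ge s$. Write $\lesssim$ for an inequality up to a fixed power of $\log n$. By Lemma~\ref{lem:urn}, it suffices to show, in the weighted model, that
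\begin{equation}\label{eq:goal}
|\partial_\alpha\E g(M)|\lesssim\sqrt V\qquad(|g|\le1),
\end{equation}
locally uniformly in $\alpha$. Indeed, $V$ changes by a bounded factor between $\alpha$ and $\alpha'$.

All properties of the weights used below hold together with probability $1-O(n^{-10})$. The first follow from Lemma~\ref{lem:Phi} and Gamma tail bounds:
\begin{equation}\label{eq:typ}
\Phi_t\asymp(t/s)^{1-\gamma},\qquad\zeta_j\asymp j,\qquad\xi_j\le C\log n .
\end{equation}

\emph{Step 1: differentiating the weights.} Generate each Gamma variable from a fixed uniform quantile. The logarithm of a $\mathrm{Gamma}(d)$ variable has a log-concave density $f$, with mean $\mu$ and variance $v\le C/d$. Since $\partial_df=(y-\mu)f$, the quantile at $y$ has derivative
\[
\frac1{f(y)}\int_y^\infty(u-\mu)f(u)\,du\ \in\ \Big[0,\frac{|y-\mu|+\sqrt v}{f(\mu)}\Big].
\]
For $y\ge\mu$, this follows from $f(y+w)/f(y)\le f(\mu+w)/f(\mu)$ for $w\ge0$, and the other case is symmetric. Every log-concave density has $f(\mu)\ge1/(8\sqrt v)$ and gives mass at most $\exp(1-u)$ to $\{|y-\mu|>u\sqrt v\}$~\cite[Section~5]{LV}.

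As $|\partial_\alpha d_j|\le Cj$, the derivative $z_j$ of $\log(\xi_j/\zeta_j)$ is $O(1)$ in $L^2$, and it is $O(\log n)$ with probability $1-O(n^{-20})$. The velocity of $\log\varphi_j$ is zero for $j\le s$, and otherwise
\begin{equation}\label{eq:vel}
x_j=z_j+\sum_{s<i<j}\psi_iz_i .
\end{equation}
Since $\sum_i\psi_i\le\log\Phi_n$, we get $\max_j|x_j|\lesssim1$. Also $|\Lambda(a^x)|\le2mn\sum_j|z_j|$ always, so exceptional weights contribute $o(1)$ to~\eqref{eq:goal} by Cauchy--Schwarz.

Let $C_1$ be a large constant. By~\eqref{eq:triv}, the slots with $t(\tau)<C_1s$ contribute $\lesssim\sqrt s$. The others form $O(\log n)$ periods $T\le t(\tau)<2T$ with $T\ge C_1s$. It remains to prove $N(a)^2\lesssim V$ for every direction with $|a|\le p$ supported on one period.

Call the nodes of $[T]$ \emph{old}, and those arriving in the period \emph{young}. Put $\omega_j=s^{1-\gamma}T^\gamma\varphi_j$. By~\eqref{eq:typ}, $p_\tau(j)\asymp\omega_j/T$ for present nodes. For $j>s$,
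\[
\omega_j=\nu_j\xi_j,\qquad\nu_j\asymp(T/j)^\gamma,
\]
where $\nu_j$ is determined before $\xi_j$ is drawn. We use one counting fact. If $X$ counts adapted events and $A$ is the sum of their conditional probabilities, then
\begin{equation}\label{eq:count}
A/2-C\log n\le X\le2A+C\log n
\end{equation}
with probability $1-O(n^{-20})$, because $\exp(X-2A)$ and $\exp(A/2-X)$ have mean at most $1$.

\emph{Step 2: young nodes.} Choose a constant $\nu$ with $\nu_j\le\nu$ for young $j$. Choose $c_1\in(0,1)$ so that $\nu_j\ge\nu$ on $O=(c_1T/2,c_1T]$, and take $C_1\ge4/c_1$. Up to constant factors, the density of $\nu\xi$, $\xi\sim\mathrm{Gamma}(\delta)$, lies above the conditional densities of the young $\omega_j$ and below those in $O$.

Cut $(0,\infty)$ into $\lceil T/s\rceil$ intervals that are equally likely for $\nu\xi$. By~\eqref{eq:count}, each contains $O(s)$ young weights and $\Omega(s)$ weights from $O$. So there is a map $\pi$ from young nodes to $O$, with fibers of bounded size, that keeps each weight in its interval. All these weights are $O(\log n)$, and therefore
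\begin{equation}\label{eq:close}
\sum_{j\text{ young}}|\omega_j-\omega_{\pi(j)}|\lesssim s .
\end{equation}
Form a direction $a'$ by placing $a_\tau(j)\min\{1,\omega_{\pi(j)}/\omega_j\}$ at each young $j$ and the opposite amount at $\pi(j)$. It is a sum of $O(1)$ directions satisfying Lemma~\ref{lem:young}, with $qL\lesssim1$. By~\eqref{eq:typ} and~\eqref{eq:close},
\[
D\lesssim s\cdot s^{\gamma-1}T^{-\gamma}\sum_{t=T}^n\Phi_t^{-1}\lesssim s(n/T)^\gamma\le V .
\]
Hence $N(a')^2\lesssim V$.

On young nodes, $a-a'$ is bounded by $p$ and has absolute sum $\lesssim s/T$ in each slot. Complete this part to a direction $a''$ by adding a multiple of $p_\tau$ on $[T]$. Since $p_\tau([T])\ge c$, inequality~\eqref{eq:triv} gives $N(a'')^2\lesssim s$. The remainder $a-a'-a''$ is supported on old nodes and bounded by $Cp$.

\emph{Step 3: old nodes.} Let $\omega_-=(s/T)^{1/\delta}$ and $\omega_+=(T/(2s))^\gamma$. For each interval $[\exp(l/K),\exp((l+1)/K))$ inside $[\omega_-,\omega_+]$, form a \emph{middle} class from the nodes $s<j\le T$ with $\omega_j$ in that interval. Put the lighter nodes of $(s,T]$ in a bottom class. Put the heavier ones, together with $[s]$, in a top class. There are $O(\log^2n)$ classes. Consider a middle class with left endpoint $\omega$, and measure mass by $p_\tau$.

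\begin{description}
\item[Case 1: $\omega\le1$.] Each $j\in(T/2,T]$ falls in the class with conditional probability at least $c\omega^\delta/K$. As $T\omega^\delta\ge s$, inequality~\eqref{eq:count} shows that the class has mass $\gtrsim\omega^{1+\delta}$. It also shows that the lower classes contain $O(T\omega^\delta)$ nodes, so they have mass $O(\omega^{1+\delta})$.
\item[Case 2: $\omega>1$.] Let $J=T\omega^{-1/\gamma}\ge2s$. Each $j\in(J/2,J]$ has $\nu_j\asymp\omega$ and falls in the class with conditional probability at least $c/K$. The class thus has mass $\gtrsim\omega^{1-1/\gamma}$. By~\eqref{eq:typ}, all nodes of this and higher classes have index $\lesssim J$. Their mass is therefore $\lesssim(J/T)^{1-\gamma}=\omega^{1-1/\gamma}$.
\end{description}

So Lemma~\ref{lem:split}(a) applies with $B\lesssim1$. By the same estimates, the pieces that meet the bottom or top class live on sets of mass $\lesssim(s/T)^{1-\gamma}$. For them,~\eqref{eq:triv} gives $N^2\lesssim s^{1-\gamma}T^\gamma\le V$. Every other piece lives on nodes whose weights agree within a factor $\exp(2/K)$. Apply Lemma~\ref{lem:split}(b), and then Lemma~\ref{lem:old} with uniform signs, $L\le mT$ and $q=O(\omega_+/T)$. This gives $N^2\lesssim s(1+\omega_+)\lesssim V$, which proves~\eqref{eq:goal}. \qed
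\end{proof}

\section{Using Dated Labels}\label{sec:dated}

With dated labels, the oldest nodes can be recognized without storing them, and the rate $n^{-1/2}$ becomes cheap. What remains hidden is how the weights vary among nodes of similar age. This leads to a Cram\'er--Rao inequality with reduced information.

\begin{lemma}\label{lem:info}
Consider the weighted model with $s=\lceil\log^3n\rceil$, dated labels, and $S\le n/\log^6n$. Uniformly over algorithms and $|g|\le1$, and locally uniformly in $\alpha$,
\[
|\partial_\gamma\E g(M)|\le\sqrt{\frac{mn}{1-\gamma^2}\,\Var\,g(M)}+o(\sqrt n).
\]
\end{lemma}

\begin{proof}
Write $g$ for $g(M)$. The score of $\psi_j$ with respect to $\delta$ is $\log\psi_j+(j-1)\log(1-\psi_j)$, centered. As $j\to\infty$, it differs by $o(1)$ in $L^2$ from the centered version of $\log\xi_j-\xi_j/(m+\delta)$. The errors are independent, so
\begin{equation}\label{eq:score}
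\partial_\delta\E g=\E\Big[g\sum_j\frac\gamma\delta(\xi_j-\delta)\Big]+\E\Big[g\sum_j\eta(\xi_j)\Big]+o(\sqrt n).
\end{equation}
Here $\eta(\xi)$ is $\log\xi-\xi/\delta$, centered, and it is orthogonal to $1$ and $\xi$.

Let $\mathcal Df=(\xi-\delta)f-\xi f'$. For functions $f_j$ that are constant, or smooth with compact support, integration by parts against the Gamma density gives
\begin{equation}\label{eq:parts}
\E\Big[g\sum_j\mathcal Df_j(\xi_j)\Big]=\E[g\Lambda(a^x)],
\end{equation}
where $x$ is given by~\eqref{eq:vel} with $z_j=f_j(\xi_j)$.

\emph{The first term of~\eqref{eq:score}.} Use~\eqref{eq:parts} with the constants $f_j=(\gamma/\delta)(j/n)^\gamma$. The term becomes the covariance of $g$ with
\begin{equation}\label{eq:lin}
\frac\gamma\delta\sum_j\big(1-(j/n)^\gamma\big)(\xi_j-\delta)+\Lambda(a^x).
\end{equation}
The two summands are orthogonal, since the second is centered given the weights. We have $\E\psi_i=(1-\gamma)/i+O(i^{-2})$ and $\Var\,\psi_i=O(i^{-2})$. Doob's inequality then gives $\max_j|x_j-(j/n)^\gamma/\delta|\to0$ in $L^2$.

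By Lemma~\ref{lem:Phi}, the law of $i_\tau/t(\tau)$ under $p_\tau$ converges in probability to that of a variable $U$ with $\mathbb P(U\le u)=u^{1-\gamma}$. Note that
\begin{equation}\label{eq:U}
\E U^\gamma=1-\gamma,\qquad\Var\,U^\gamma=\gamma^2(1-\gamma)/(1+\gamma).
\end{equation}
The variance of~\eqref{eq:lin}, divided by $n$, therefore tends to
\[
\frac{\gamma^2}\delta\int_0^1(1-u^\gamma)^2du+\frac m{\delta^2}\,\frac{\Var\,U^\gamma}{1+2\gamma}=\frac{\gamma^3}{\delta(1+\gamma)}=\frac{\gamma^4}{m(1-\gamma^2)} .
\]
Since $|d\delta/d\gamma|=m/\gamma^2$, Cauchy--Schwarz gives the main term of the lemma.

\emph{The second term of~\eqref{eq:score}.} We show that it is $o(\sqrt n)$. Approximate $\eta$ in $L^2$ by a smooth $\tilde\eta$ that has compact support in $(0,\infty)$ and is orthogonal to $1$ and $\xi$. To do so, multiply by a cutoff and correct with two fixed bump functions of disjoint support. This works locally uniformly in $\delta$. With $\varrho$ the Gamma density, put
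\[
f(\xi)=-\frac1{\xi\varrho(\xi)}\int_0^\xi\tilde\eta\varrho .
\]
Then $f$ is smooth with compact support, $\mathcal Df=\tilde\eta$, and $\E\xi f(\xi)=\E\xi\tilde\eta(\xi)=0$. The approximation costs at most $\|\eta-\tilde\eta\|_2\sqrt n$, and omitting the nodes $j\le\varepsilon n$ costs $O(\sqrt{\varepsilon n})$. So we fix $f$ and $\varepsilon$, let constants depend on them, and show that~\eqref{eq:parts} is $o(\sqrt n)$ for $f_j=f\one\{j>\varepsilon n\}$.

The variables $\psi_if(\xi_i)$ are independent, with mean and variance $O(i^{-2})$. So the sums in~\eqref{eq:vel} have maximum $O(n^{-1/2})$ in $L^2$, and by~\eqref{eq:triv} we may take $x_j=f_j(\xi_j)$.

We may assume $S=\lfloor n/\log^6n\rfloor$. Cut $(\varepsilon n,n]$ into windows of length $\asymp w=n/\log^7n$. Let $\hat\xi_j$ be $\delta\varphi_j$ divided by the mean weight of its window. Choose an integer $A$ such that $\mathcal J=[\exp(-A),\exp(A))$ contains the support of $f$. In each window $W$, put
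\[
\tilde x_j=(f(\hat\xi_j)-c_W)\one\{\hat\xi_j\in\mathcal J\},
\]
with $|c_W|\le\max|f|$ chosen so that $\sum_{j\in W}\varphi_j\tilde x_j=0$. Set $\tilde x_j=0$ outside the windows.

By Lemma~\ref{lem:Phi} and concentration of Gamma variables, with high probability $\hat\xi_j=\xi_j(1+o(1/K))$ for all $j>\varepsilon n$. Hence, also with high probability:
\begin{enumerate}
\item[(i)] $\max_W|c_W|=o(1)$, because $\E\xi f(\xi)=0$;
\item[(ii)] in each window, each class $\{j:l\le K\log\hat\xi_j<l+1\}$ with $-AK\le l<AK$ has $\asymp w/K$ nodes;
\item[(iii)] $\Phi_n=O(\Phi_{\lfloor\varepsilon n\rfloor})$, and all window means are $O(\Phi_{\lfloor\varepsilon n\rfloor}/n)$.
\end{enumerate}
Thus $\max_j|x_j-\tilde x_j|\to0$ in probability. Both vectors are bounded, so by~\eqref{eq:triv} we may replace $x$ by $\tilde x$ and assume (i)--(iii), at a cost of $o(\sqrt n)$. Properties (i)--(iii) do not depend on the order of the weights within windows. By (iii), $p_\tau(j)=O(1/n)$ whenever $\hat\xi_j\in\mathcal J$.

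Cut the stream into $O(1/\varepsilon')$ segments of at most $\varepsilon'n$ steps. In each segment, keep $\tilde x$ only on the \emph{closed} windows, those wholly present at its start. By~\eqref{eq:triv}, the total cost is $O(\sqrt{\varepsilon'n})$. What remains in a segment is the direction $p_\tau(j)\tilde x_j$ on closed windows, which has sum zero in each window.

Fix a segment. Condition on the initial history, the unordered weights of each closed window, and all other weights. Name the nodes of a closed window by the rank of their weight. The direction is now fixed, and the assignment of labels to ranks is random. Since $d_{j+1}-d_j=m+\delta$, the joint density of $(\varphi_j)_{j>s}$ is proportional to
\[
\prod_{j=s+1}^n\varphi_j^{\delta-1}\Phi_{j-1}^{d_j}\Phi_j^{-\delta-d_j}=\Phi_n^{-\delta-d_n}\prod_{j=s+1}^n\varphi_j^{\delta-1}\prod_{j=s+1}^{n-1}\Phi_j^m .
\]
Permutations within windows preserve $\Phi$ at the window ends. So the probabilities of any two assignments differ by a factor of at most $(\Phi_n/\Phi_{\lfloor\varepsilon n\rfloor})^{O(w)}\le\exp(S)$.

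Apply Lemma~\ref{lem:split} in each closed window to the classes in (ii), with $B=O(K)$. For each $l$, combine the $l$-th pieces of all windows, taking the union of their matchings. This gives $O(K)$ averages of directions carried by matchings, with $|\beta_e|\le1/K$ and $|\theta_{\tau e}|=O(K)$. Their signs have density at most $\exp(S)$, and the normalizers $\Phi_t$ in the segment do not depend on the signs. Lemma~\ref{lem:old}, with $q=O(1/n)$, bounds the contribution of the segment by $O(K^2\sqrt{KS})=o(\sqrt n)$. Let $n\to\infty$ and then $\varepsilon'\to0$. \qed
\end{proof}

\begin{theorem}\label{thm:dated}
Consider the model of Definition~\ref{def:model} with dated labels and fixed $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] There is an $O(\log n)$-bit estimator, not depending on $\alpha$, such that under any parameters $\gamma_n\to\gamma$,
\[
\sqrt n(\hat\gamma-\gamma_n)\Rightarrow\mathcal N\big(0,(1-\gamma^2)/m\big).
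\]
\item[(b)] For all estimators with at most $n/\log^6n$ bits and every $h>0$,
\[
\liminf_{n\to\infty}\sup_{|\gamma'-\gamma|\le h/\sqrt n}\E_{\gamma'}\min\{n(\hat\gamma-\gamma')^2,4h^2\}\ge\Big(\sqrt{\frac m{1-\gamma^2}}+\frac1h\Big)^{-2}.
\]
\end{enumerate}
\end{theorem}

As $h\to\infty$, the bound in (b) tends to the variance in (a).

\begin{proof}
(a) Let $n_1=\lfloor\sqrt n\rfloor$. Run the two counters of Theorem~\ref{thm:anon}(a) on the first $n_1$ nodes, with $s=\lfloor n_1/4\rfloor$. No labels need to be stored. This gives a consistent estimate $\tilde\gamma$, which we clip to $[0,1]$. Let $f(i)=i^{\tilde\gamma}\one\{i>n_1\}$. For each later slot, with $t=t(\tau)$, put
\[
X_\tau=\frac{f(i_\tau)}{t^{\tilde\gamma}},\qquad P_\tau=\frac{\sum_ik_if(i)}{|E|\,t^{\tilde\gamma}},\qquad Q_\tau=\frac{\sum_{i\le t}f(i)}{t^{1+\tilde\gamma}},
\]
and output
\[
\hat\gamma=\frac mr\,\frac{\sum_\tau(X_\tau-Q_\tau)}{\sum_\tau(P_\tau-Q_\tau)} .
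\]
The sum $\sum_ik_if(i)$ is maintained by adding $f$ at the head of each new edge. So a constant number of registers with precision $n^{-5}$ suffices.

By~\eqref{eq:rule}, the variables $X_\tau-Q_\tau-\alpha_n(P_\tau-Q_\tau)$, with $\alpha_n=r\gamma_n/m$, are bounded martingale differences. For $t\asymp n$ and fixed $u\in(0,1)$, Lemmas~\ref{lem:urn} and~\ref{lem:Phi} show that the first $ut$ nodes have total in-degree
\[
rut+m\sum_{ut\le t'<t}(ut/t')^{1-\gamma}+o_P(n)=t\Big(ru+\frac m\gamma(u^{1-\gamma}-u)\Big)+o_P(n).
\]
Rule~\eqref{eq:rule} therefore gives them probability $u^{1-\gamma}+o_P(1)$. So the conditional mean and variance of $X_\tau$ converge in probability to the values in~\eqref{eq:U}. Since $Q_\tau\to1/(1+\gamma)$, we get $\alpha_n(P_\tau-Q_\tau)\to-\gamma^2/(1+\gamma)$. The martingale central limit theorem now gives a normal limit with variance $\gamma^2\,\Var(U^\gamma)(1+\gamma)^2/(m\gamma^4)=(1-\gamma^2)/m$.

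(b) The loss is bounded, so by Lemma~\ref{lem:urn} we may use the weighted model of Lemma~\ref{lem:info}. Let $R$ be the supremum of the risk there, and let $g$ be $\sqrt n(\hat\gamma-\gamma)$ clipped to $[-h,h]$. Under $\gamma+z/\sqrt n$ with $|z|\le h$, we have $\E(g-z)^2\le R$. Hence $\Var\,g\le R$, and the mean $\mu(z)$ of $g$ is within $\sqrt R$ of $z$. Integrating Lemma~\ref{lem:info} gives
\[
2h-2\sqrt R\le\mu(h)-\mu(-h)\le2h\sqrt{mR/(1-\gamma^2)}+o(1).
\]
Solving for $R$ proves the claim. \qed
\end{proof}

\section{Results}\label{sec:res}

This section compares the bounds with estimation under unlimited memory. The simulations in~\cite{MFR} use $m=5$, $\hat m=3$ and $\alpha=0.6$, so that $\gamma=3/8$. For these parameters and anonymous labels, Theorem~\ref{thm:anon} gives the optimal error $S^{-5/16}n^{-3/16}$, up to logarithmic factors. Polylogarithmic memory thus permits consistency at the rate $n^{-3/16}$. The rate $n^{-1/2}$ is attained with $n$ bits and is impossible with $n/\log^Cn$ bits, for a suitable constant $C$.

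For dated labels, the comparison concerns constants. Gao and van der Vaart~\cite{GV} prove that maximum likelihood is asymptotically normal for the affine rule that appears in the proof of Lemma~\ref{lem:urn}. In terms of $\gamma$, its asymptotic variance is $1/(n\mathcal I)$, where
\[
\mathcal I=\frac m{\gamma^2}\Big(\E\frac{m+\delta}{X+\delta}-1\Big)
\]
and $X$ has the limiting law of the number of attachment edges received by a uniform node. Given the node's relative arrival time $u$, which is uniform on $(0,1)$, the variable $X$ is Poisson with random mean $\xi(u^{-\gamma}-1)$, where $\xi\sim\mathrm{Gamma}(\delta)$. Thus $\E[X+\delta\mid u]=\delta u^{-\gamma}$, and Jensen's inequality, which is strict here, gives
\[
\mathcal I>\frac m{\gamma^2}\Big(\frac{m+\delta}{\delta(1+\gamma)}-1\Big)=\frac m{1-\gamma^2}.
\]
The information in Theorem~\ref{thm:dated} is therefore exactly what is left when each in-degree in the formula for $\mathcal I$ is replaced by its mean given the node's age.

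For example, take $m=1$, $\hat m=0$ and $\alpha=1/2$. Then $\mathbb P(X+1=d)=4/(d(d+1)(d+2))$ and $\mathcal I=(8\pi^2-72)/3$. Maximum likelihood has asymptotic variance about $0.431/n$. For every memory size between $C\log n$ and $n/\log^6n$, the optimal value is $0.75/n$.

\section{Conclusion and Future Work}\label{sec:concl}

Under the sequential attachment rule, a one-pass estimator needs nearly linear memory to match maximum likelihood. With anonymous labels, a polynomial saving in memory worsens the rate of convergence. With dated labels, it costs an explicit constant factor, and logarithmic memory is as good as $n/\log^6n$ bits.

Several questions remain open. The logarithmic factors in Theorem~\ref{thm:anon} have not been optimized, and we do not know whether Theorem~\ref{thm:dated}(b) holds for all $S=o(n)$. The proofs do not cover several passes. They also do not cover $m\ge2$ distinct targets, for which the urn representation is no longer exact.

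\end{document}
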